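# Sharp generalization exponent for estimating causal effects from high-degree observational networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual causal effects on a network are commonly learned by reweighting with the joint propensity score of a unit's treatment and its fraction of treated neighbors. This score can be exponentially small in the degree $d$, so guarantees based on its minimum are empty once $d\gg\log N$. We determine what this loss of overlap costs. Let $\rho^2$ be the share of the variance of the exposure that is explained by the features of the unit and its neighbors. For independent features and smooth treatment assignment, we prove that the balancing weights have tail index $1/\rho$. For $\log N\ll d\le N^{o(1)}$, the worst-case minimax error over outcome classes with ordinary regression rate $N^{-\beta}$ is
$$N^{-\min\{\beta,\;1-\rho\}+o(1)}.$$
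The overall main effect can be estimated at rate $N^{-1/2+o(1)}$ exactly when $\rho^2\le 1/4$. The constant $\rho$ is explicit and depends on the triangles and four-cycles of the network. We also solve a model with $d\asymp\log N$, where learning can be strictly harder than at either smaller or larger degree.

## 1 Introduction

In network data, a unit's outcome depends on its own treatment $t$ and on the fraction $z$ of its neighbors who are treated. Both are confounded by the features $\mathbf x$ of the unit and its neighbors. Cai et al. [1] measure the error in individual effects by a PEHE in which $(t,z)$ is drawn independently of $\mathbf x$. They bound it by a reweighted factual loss plus an integral probability metric (IPM), which vanishes for the true weights.

That bound concerns population quantities. Whether a sample can exploit it depends on the size of the weights, and this is unclear because $z$ is an average of $d$ treatments. The joint propensity score falls to $e^{-cd}$, which suggests that exponentially many units are needed. On the other hand, the exposures on which the PEHE is evaluated also concentrate, which suggests that nothing is lost. We therefore ask: *how heavy are the true balancing weights at large degree, and at what rate can the PEHE be driven to zero?*

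The cost turns out to be a power of the sample size, set by one correlation coefficient. We make four contributions. *First*, we compute the tail index of the weights and obtain a generalization bound with neither weights nor an IPM. *Second*, we give an estimator with a finite-sample rate on a single network. *Third*, we prove matching lower bounds, for individual effects and for the overall main effect. *Finally*, we show that the exponent depends on the local geometry of the network and need not be monotone in the degree.

## 2 Related Work

**Weak overlap on independent data.** Heavy-tailed inverse weights slow down estimation [2, 3]. Under covariate shift, rates are governed by transfer indices [4, 5], and exponents that are a minimum of a smoothness term and a transfer term already appear in [5]. These theories take the index as an input and use independent samples. We derive the index from the network and work with dependent units. The exponent $1-\rho$ has a Gaussian ancestor in Borell's reverse hypercontractivity [6]: a Gaussian pair with correlation $\rho$ satisfies $P(A\times B)\ge(P(A)P(B))^{1/(1-\rho)}$.

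**Causal inference on network data.** Forastiere et al. [7] introduced the joint propensity score, the overall main effect and a subclassification estimator. The PEHE bounds in [1, 8] contain an additive discrepancy term. Ma and Tresp [9] bound the prediction error of a graph neural network by order $(d^3\log d/N)^{1/2}$. Leung [10] assumes overlap for the generalized propensity score, and the minimax theory in [11] concerns designed experiments.

Closest to our question, Karwa, Airoldi and Rubin [12] show that unbiased estimation of fixed-exposure effects can need samples exponential in the degree. They also show that effects averaged over the actual design can need only polynomially many. Our target is neither of these: it averages over the actual exposure distribution but breaks its dependence on the features. To our knowledge, its rate at large degree has not been determined.

## 3 Problem Setup

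### 3.1 Causal Graph in Network Data

We use the causal graph of [1]. A unit's features affect the treatments and outcomes of itself and its neighbors. Its treatment affects its own outcome and its neighbors' outcomes.

### 3.2 Notations

The network is a simple undirected graph on $[N]$. Unit $i$ has neighbors $\mathcal N_i$ and degree $d_i$, and we write $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. Let
$$X=(x_k)_{k\le N},\quad \mathbf x_i=(x_k)_{k\in\mathcal N_i^+},\quad \bar x_i=\frac1{d_i}\sum_{k\in\mathcal N_i}x_k,\quad S_i=\sum_{j\in\mathcal N_i}t_j,\quad z_i=\frac{S_i}{d_i}.$$
Let $P_i$ be the law of $O_i=(\mathbf x_i,t_i,z_i)$, and let $Q_i=p_i(\mathbf x)p_i(t,z)$ be the product of its two marginals. With the joint propensity score $\psi_i=p_i(t,z\mid\mathbf x)$, the normalized balancing weight is
$$w_i=\frac{p_i(t,z)}{\psi_i(t,z;\mathbf x)}=\frac{dQ_i}{dP_i}.$$
For a family of functions $F=(F_i)$, put $PF=N^{-1}\sum_iP_iF_i$, $QF=N^{-1}\sum_iQ_iF_i$ and $P_NF=N^{-1}\sum_iF_i(O_i)$. A *hypothesis* is such a family with values in $[0,1]$.

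### 3.3 Target Estimands and Assumptions

**Assumption 1 (Network and features).** All degrees lie in $[d,Kd]$. The features are i.i.d. from a non-atomic law on $[-1,1]^p$ with mean $\mu$.

**Assumption 2 (Treatments).** Given $X$, the treatments are independent, with $t_j\sim\mathrm{Ber}(e(x_j,\bar x_j))$. The function $e(x,u)$ takes values in $[\eta,1-\eta]$ for some $\eta>0$. Its first two derivatives in $u$ are uniformly bounded.

**Assumption 3 (Outcomes).** The potential outcomes are $y_i(t,z)=m_i(\mathbf x_i,t,z)+\xi_i$. Here $m$ is a hypothesis and the $\xi_i$ are i.i.d. standard normal, independent of features and treatments. We observe $y_i=y_i(t_i,z_i)$.

Strict overlap is thus assumed only for the individual treatment. The constant $K$, the feature law and $e$ are fixed, and constants $c,C$ may depend on them.

**Definition 1.** For a hypothesis $h$, let $\Delta=h-m$ and
$$\epsilon_{PEHE}(h)=\frac1N\sum_i\mathbb E\big(\Delta_i(\mathbf x,t,z)-\Delta_i(\mathbf x,t',z')\big)^2,$$
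where $\mathbf x$, $(t,z)$ and $(t',z')$ are drawn independently from the marginals of $P_i$.

For identically distributed units this is the definition in [1]. In general it evaluates each unit at exposures that the unit can receive. We have $\epsilon_{PEHE}\le2Q\Delta^2$. The factual squared loss satisfies $\epsilon_F-\sigma_Y=P\Delta^2$, where $\sigma_Y=1$ is the noise variance.

**Definition 2.** A class $\mathcal F$ has *complexity* $(\kappa,H)$ if, for every $u\in(0,1]$, it has a sup-norm $u$-net of at most $\exp(Hu^{-\kappa})$ hypotheses. We fix $\kappa>0$ and write $\beta=2/(2+\kappa)$. The minimax risk is
$$\mathfrak R_N=\sup_{\mathcal F\text{ of complexity }(\kappa,1)}\ \inf_{\hat h}\ \sup_{m\in\mathcal F}\ \mathbb E\,\epsilon_{PEHE}(\hat h).$$
In minimax statements, estimators may use the network, the feature law and $e$.

## 4 Method

Section 4.1 finds the law of the weights. Section 4.2 derives generalization bounds, and Section 4.3 shows that they are sharp. Section 4.4 treats smaller degrees. Proofs are in the appendix.

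### 4.1 Revisiting the Balancing Weights

Let $e_0(x)=e(x,\mu)$, $\pi=\mathbb Ee_0(x_1)$ and $v=\mathbb E[e_0(x_1)(1-e_0(x_1))]$. The own and peer effects of a feature on treatment are
$$f(x)=e_0(x)-\pi,\qquad g(x)=\big(\mathbb E\nabla_ue(x_1,\mu)\big)^\top(x-\mu).$$
The first-order influence of $x_k$ on $S_i$ is
$$\ell_{ik}=\mathbf 1\{k\in\mathcal N_i\}f(x_k)+a_{ik}\,g(x_k),\qquad a_{ik}=\sum_{j\in\mathcal N_i\cap\mathcal N_k}\frac1{d_j}.$$
Note that $0\le a_{ik}=a_{ki}\le K$ and $\sum_ka_{ik}=d_i$. For $J\subseteq[N]$, set
$$U_i^J=\sum_{k\in J}\ell_{ik},\qquad B_i^J=d_iv+\sum_{k\notin J}\operatorname{Var}\ell_{ik}\asymp d .$$
We omit the superscript when $J=\mathcal N_i^+$.

**Definition 3 (Exposure correlation).** Let $A_i=\operatorname{Var}U_i$ and
$$\rho_i=\sqrt{\frac{A_i}{A_i+B_i}},\qquad \rho_-=\min_i\rho_i,\qquad\rho_+=\max_i\rho_i .$$

**Lemma 1.** $\operatorname{Var}(\mathbb E[z_i\mid\mathbf x_i])/\operatorname{Var}(z_i)=\rho_i^2+O(d^{-1/2})$.

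Since $A_i\le Cd$, we always have $\rho_+\le1-c$. For Theorems 1–4 we also require that confounding is present.

**Assumption 4.** $\rho_-\ge\rho_0$ for a fixed $\rho_0>0$.

A central limit theorem is too coarse for our purpose, because the rate is decided by events of probability about $1/N$. The next lemma approximates the neighborhood propensity score in relative error, given any subset of the features.

**Lemma 2.** There are constants $c,C_0,C$ with the following property. Let $1\le L\le cd$, $\varepsilon_L=1+L^{3/2}d^{-1/2}$ and $\mathcal S_i=\{s\in\mathbb Z:|s-d_i\pi|\le C_0\sqrt{dL}\}$. Then $\mathbb P(S_i\notin\mathcal S_i)\le e^{-L}$. For each $J\subseteq[N]$ there is an event $\mathcal G_i^J$, determined by $x_J$ and of probability at least $1-e^{-L}$, on which $|U_i^J|\le C\sqrt{dL}$ and
$$\mathbb P(S_i=s\mid x_J)=\frac1{\sqrt d}\exp\Big(-\frac{(s-d_i\pi-U_i^J)^2}{2B_i^J}+O(\varepsilon_L)\Big)\quad\text{for all }s\in\mathcal S_i .$$

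**Theorem 1.** As $T\to\infty$ with $\log T=o(d)$, uniformly over networks and units,
$$P_i(w_i>T)=T^{-1/\rho_i+o(1)},\qquad Q_i(w_i>T)=T^{-(1-\rho_i)/\rho_i+o(1)}.$$

An invertible representation of $\mathbf x$ leaves $dQ_i/dP_i$ unchanged. Theorem 1 therefore also holds in every representation space allowed in [1].

### 4.2 Generalization Bound without Strict Overlap

**Corollary 1.** For every $\varepsilon>0$ there are constants $c,C$, independent of $N$ and $d$, such that every hypothesis satisfies
$$\epsilon_{PEHE}(h)\le C\big(\epsilon_F(h)-\sigma_Y\big)^{1-\rho_+-\varepsilon}+Ce^{-cd}.$$

Inserting a factual rate $N^{-\beta}$ gives the product exponent $\beta(1-\rho_+)$. We improve it to $\min\{\beta,1-\rho_+\}$ by fitting units with different weights separately.

**Subclasses.** With $Z_i=S_i-d_i\pi$, define the following functions of $(\mathbf x_i,z_i)$:
$$\alpha_i=\frac1{\sqrt2}\Big(\frac{Z_i}{\sqrt{A_i+B_i}}-\frac{U_i}{\sqrt{A_i}}\Big),\qquad \zeta_i=\frac{\rho_i\,\alpha_i^2}{2(1-\rho_i)} .$$
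Thus $\alpha_i$ compares the standardized exposure with its standardized prediction, and involves no conditional density. We allow any fixed approximation $\hat\zeta_i\ge0$ such that $|\hat\zeta_i-\zeta_i|=o(\log N)$ uniformly, outside a set of $P_i$- and $Q_i$-probability at most $1/N$. The subclasses are $E_k=\{k\le\hat\zeta<k+1\}$ for integers $0\le k\le\log N$.

**Estimation.** Let $\mathcal H$ be the union of the $2^{-j}$-nets of $\mathcal F$ over $j\ge0$. Put $\operatorname{pen}(h)=H2^{j\kappa}+j+1$, where $j$ is the first net containing $h$. Then $\sum_he^{-\operatorname{pen}(h)}\le1$. On each subclass $E$, let $\hat h$ agree with a minimizer over $\mathcal H$ of
$$\sum_{i:\,O_i\in E}\big(y_i-h_i(O_i)\big)^2+d\cdot\operatorname{pen}(h).\tag{1}$$
Outside the subclasses, set $\hat h=0$. The penalty is the usual one from model selection [13].

**Theorem 2.** Let $d/\log N\to\infty$, and let $\mathcal F$ have complexity $(\kappa,H)$ with $1\le H\le N^{o(1)}$. Then
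$$\sup_{m\in\mathcal F}\mathbb E\,\epsilon_{PEHE}(\hat h)\le N^{o(1)}\,(d/N)^{\min\{\beta,\,1-\rho_+\}}.$$

The effective sample size is $N/d$, although one feature can affect the exposures of order $d^2$ units. In particular, $\hat h$ is consistent at all degrees $\log N\ll d\le N^{1-\varepsilon}$.

### 4.3 A Minimax Perspective on the Generalization Bound

**Theorem 3.** Let $d/\log N\to\infty$. There is a class with two elements on which every estimator has worst-case risk at least $N^{-(1-\rho_-)-o(1)}$. On a disjoint union of $(d+1)$-cliques this improves to $N^{-o(1)}(d/N)^{1-\rho_-}$. If $d\le N^{o(1)}$ and $\rho_-,\rho_+\to\rho$, then on every such sequence of networks
$$\boxed{\ \mathfrak R_N=N^{-\min\{\beta,\,1-\rho\}+o(1)}.\ }$$

So confounding leaves the exponent unchanged while $\rho\le1-\beta$, and determines it beyond that point. The lower bound covers every combination of reweighting and representation learning.

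The hard outcome function is $t$ times a single smooth neuron in the two aggregates $z_i$ and $U_i/d_i$. Multiplying it by $d^{-q/2}$ bounds its first $q$ derivatives in these variables. For $d\le N^{o(1)}$ this costs only a factor $N^{o(1)}$, so no fixed order of smoothness removes the obstruction.

The same constant governs the overall main effect of [7], taken unit by unit:
$$\bar\tau=\frac1N\sum_i\mathbb E_{p_i(\mathbf x)p_i(z)}\big[m_i(\mathbf x,1,z)-m_i(\mathbf x,0,z)\big].$$

**Theorem 4.** If $\log N\ll d\le N^{o(1)}$ and $\rho_-,\rho_+\to\rho$, then
$$\inf_{\hat\tau}\sup_m\mathbb E(\hat\tau-\bar\tau)^2=N^{-\min\{1,\;2-2\rho\}+o(1)},$$
where $m$ ranges over all hypotheses. The exponent equals $1$ if and only if $\rho^2\le1/4$.

### 4.4 Logarithmic and Smaller Degrees

At logarithmic degree the Gaussian approximation fails. We solve the case in which $e(x,u)=e_0(x)$ takes finitely many values, each with positive probability. Let $\nu_0$ be the law of $e_0(x_1)$ and $\Pi_0$ the law of $(e_0(x_1),t_1)$. For a law $\nu$ on these values and $z\in[0,1]$, put
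$$I_Q(\nu,z)=KL(\nu\|\nu_0)+KL(\mathrm{Ber}(z)\|\mathrm{Ber}(\pi)),$$
$$I_P(\nu,z)=\min\{KL(\Pi\|\Pi_0):\Pi\text{ has marginals }\nu\text{ and }\mathrm{Ber}(z)\}.$$

**Theorem 5.** (a) Under Assumptions 1–3, if $d=o(\log N)$ then $\mathfrak R_N=N^{-\beta+o(1)}$.

(b) For $e$ as above and $d$-regular networks with $d/\log N\to b\in(0,\infty)$, we have $\mathfrak R_N=N^{-\gamma(b)+o(1)}$, where
$$\gamma(b)=\min_{\nu,z}\big\{bI_Q(\nu,z)+\beta\,(1-bI_P(\nu,z))_+\big\}.$$

## 5 Examples

We evaluate the formulas for $\kappa=1$, so that $\beta=2/3$. All values are calculated from the theorems.

**Geometry changes the exponent at a given degree.** On a regular network, $da_{ik}$ counts the common neighbors of $i$ and $k$. Triangles therefore enter $A_i$, and they increase it when $f$ and $g$ are positively correlated. Four-cycles through non-neighbors increase $B_i$, because features outside $\mathbf x_i$ then randomize the exposure.

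Let the first feature coordinate be a uniform sign, and let $e(x,u)=\frac12+\frac15x^{(1)}+\frac15u^{(1)}$. Then $f=g$, $\operatorname{Var}f=0.04$ and $v=0.21$. For $\log N\ll d\le N^{o(1)}$ we obtain:

| $d$-regular network | $\rho^2$ | PEHE exponent | Squared-error exponent for $\bar\tau$ |
|---|---|---|---|
| Disjoint copies of $K_{d,d}$ | $4/29$ | $0.629$ | $1$ |
| Any two units share $o(d)$ neighbors | $4/25$ | $0.600$ | $1$ |
| Disjoint cliques | $16/37$ | $0.342$ | $0.685$ |

The pair $(\mathbf x_i,t_i)$ has the same law in all three rows. A unit-level overlap diagnostic for the individual treatment cannot tell them apart.

**Intermediate degrees can be the hardest.** Let $e=e_0$ equal $0.01$ or $0.49$ with equal probability, so that $\rho^2=0.3072$. The exponent is $2/3$ for $d\ll\log N$ and $1-\rho\approx0.446$ for $\log N\ll d\le N^{o(1)}$. Now let $\nu$ be the point mass at $0.01$ and let $z=1$. Then $I_Q=\log8$ and $I_P=\log200$. At $b=1/\log200$, Theorem 5 gives $\gamma(b)\le\log8/\log200<0.393$.

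## 6 Conclusion

Large neighborhoods destroy strict overlap exponentially fast. Yet for the PEHE of [1], the cost is only a cap of $1-\rho$ on the exponent, where $\rho^2$ is the $R^2$ of the exposure on the features.

Our results ignore factors $N^{o(1)}$ and assume independent features and comparable degrees. The estimators use knowledge of the assignment mechanism, which may be approximate in Theorem 2. At polynomial degree, we have matched Theorem 2 only on cliques with $\beta\ge1-\rho$. Homophily, and logarithmic degree with peer-dependent assignment, remain open.

## Appendix A. Proof of Lemma 1

We drop the index $i$ where possible. Write $e_j=e(x_j,\bar x_j)$. The mean and variance of $S$ given $X$ are
$$M=\sum_{j\in\mathcal N_i}e_j,\qquad\Sigma=\sum_{j\in\mathcal N_i}e_j(1-e_j).$$

Call $W=\sum_kW_k$ a *regular sum* if its terms are independent and centered, with $|W_k|\le c_k\le C$ and $\sum_kc_k^2\le Cd$. Its cumulant generating function $\Lambda$ satisfies $|\Lambda''|,|\Lambda'''|\le Cd$, and Hoeffding's inequality gives $\mathbb P(|W|>r)\le2e^{-cr^2/d}$. Every subsum of $\sum_k\ell_{ik}$ is regular, because $\sum_ka_{ik}^2\le Kd_i$.

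We claim that
$$M=d_i\pi+\sum_k\ell_{ik}+R,\qquad\Sigma=d_iv+W'+R',\qquad\mathbb Ee^{c|R|}+\mathbb Ee^{c|R'|}\le C,\tag{2}$$
with $W'$ regular.

Let $G(x)=\nabla_ue(x,\mu)-\mathbb E\nabla_ue(x_1,\mu)$. Taylor's formula gives
$$R=\sum_{j\in\mathcal N_i}G(x_j)^\top(\bar x_j-\mu)+O\Big(\sum_{j\in\mathcal N_i}|\bar x_j-\mu|^2\Big).$$
For $I\subseteq[N]$, put $D_j^I=d_j^{-1}\sum_{k\in\mathcal N_j\setminus I}(x_k-\mu)$. Hoeffding's inequality gives $\mathbb E\exp(cd_i|D_j^I|^2)\le C$. By convexity,
$$\mathbb E\exp\Big(c\sum_{j\in\mathcal N_i}|D_j^I|^2\Big)\le C.\tag{3}$$
With $I=\emptyset$, this handles the second term of $R$.

For the first term we use standard decoupling. Let $I$ be a uniformly random subset of $[N]$. Since the graph has no loops, the term equals $4\mathbb E_I\sum_{j\in\mathcal N_i\cap I}G(x_j)^\top D_j^I$. Apply Jensen's inequality in $I$, and then Hoeffding's lemma to $x_I$ given $x_{I^c}$. This bounds the moment generating function at $\lambda$ by $\mathbb E\exp(C\lambda^2\sum_{j\in\mathcal N_i}|D_j^I|^2)$. By (3), this is bounded for small $|\lambda|$.

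The same argument for $e(1-e)$ gives the expansion of $\Sigma$, which proves (2).

It follows that $\operatorname{Var}\mathbb E[S\mid\mathbf x]=A+O(\sqrt d)$ and $\operatorname{Var}S=\operatorname{Var}M+\mathbb E\Sigma=A+B+O(\sqrt d)$. Taking the ratio proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**Step 1: joint moment generating function.** For $\vartheta=|\theta|+|\theta'|\le c$, we show that
$$\log\mathbb Ee^{\theta Z+\theta'U}=\tfrac12\big[(\theta+\theta')^2A+\theta^2B\big]+O(1+d\vartheta^3).\tag{4}$$
We have $\log\mathbb E[e^{\theta S}\mid X]=\theta M+\theta^2\Sigma/2+O(d\vartheta^3)$. By (2), the left side of (4) equals $\theta^2d_iv/2+\log\mathbb Ee^{V+V'}+O(d\vartheta^3)$, where
$$V=\theta\sum_k\ell_{ik}+\theta'U,\qquad V'=\theta R+\tfrac12\theta^2(W'+R').$$
Let $q=c'/\vartheta\ge2$ with $c'$ small, and let $q'=1+O(\vartheta)$ be its conjugate exponent. By (2), $\log\mathbb Ee^{\lambda V'}\le C(1+d\vartheta^2)$ for $|\lambda|\le q$. Hölder's inequality gives
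$$\mathbb Ee^{V+V'}\le(\mathbb Ee^{q'V})^{1/q'}(\mathbb Ee^{qV'})^{1/q},\qquad\mathbb Ee^{V/q'}\le(\mathbb Ee^{V+V'})^{1/q'}(\mathbb Ee^{-qV'/q'})^{1/q}.$$
For $\lambda=1+O(\vartheta)$ we have $\log\mathbb Ee^{\lambda V}=\frac12\operatorname{Var}V+O(d\vartheta^3)$, and (4) follows.

Chernoff's bound with $\theta=\pm\sqrt{L/d}$ and $\theta'=0$ now gives $\mathbb P(S\notin\mathcal S)\le e^{-L}$ for large $C_0$.

**Step 2: the law of $S$ given $X$.** The conditional characteristic function has modulus at most $e^{-cd\omega^2}$ on the period centered at $0$. Hence $\mathbb P(S=s\mid X)\le C/\sqrt d$ for all $s$.

For an integer $s$ with $|s-M|\le cd$, tilt the law exponentially so that its mean is $s$. The tilt is $\theta=(s-M)/\Sigma+O((s-M)^2/d^2)$, and the tilted success probabilities stay away from $0$ and $1$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [14]. By Chebyshev's inequality and the preceding bound, the tilted probability of $s$ is therefore of order $d^{-1/2}$. Undoing the tilt gives
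$$\sqrt d\;\mathbb P(S=s\mid X)=\exp\Big(-\frac{(s-M)^2}{2\Sigma}+O\big(1+|s-M|^3/d^2\big)\Big).\tag{5}$$

**Step 3: a convolution.** Choose $C_1$ so that $|U^J|\le C_1\sqrt{dL}$ with probability at least $1-e^{-L}/2$. Fix such an $x_J$ and some $s\in\mathcal S$. Put
$$y=s-d_i\pi-U^J,\quad W=\sum_{k\notin J}\ell_{ik},\quad\sigma^2=\operatorname{Var}W,\quad\Sigma_0=d_iv,\quad\theta=y/B^J.$$
Then $\theta=O(\sqrt{L/d})$. Let $\Lambda$ be the cumulant generating function of $W$, and let $\mathbb E_\theta$ denote the law tilted by $e^{\theta W}$. Completing the square,
$$\Psi:=\mathbb E_We^{-(y-W)^2/2\Sigma_0}=e^{\Lambda(\theta)-\theta^2\sigma^2-\theta^2\Sigma_0/2}\;\mathbb E_\theta e^{-(W-\theta\sigma^2)^2/2\Sigma_0}.$$
Since $\mathbb E_\theta(W-\theta\sigma^2)^2\le Cd+Cd^2\theta^4$, Jensen's inequality puts the last factor between $e^{-C\varepsilon_L}$ and $1$. Also $\Lambda(\theta)=\theta^2\sigma^2/2+O(\varepsilon_L)$. Thus
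$$\Psi=\exp\big(-y^2/2B^J+O(\varepsilon_L)\big)\ge e^{-C_2L}.$$

**Step 4: removing the remainders.** Let
$$\mathcal E=\{|R|\le C_3L,\ |W|\le C_3\sqrt{dL},\ |\Sigma-\Sigma_0|\le C_3\sqrt{dL}\}.$$
By (2), a large $C_3$ gives $\mathbb P(\mathcal E^c)\le\frac12e^{-(C_2+2)L}$. Let $\mathcal G^J$ be the event that $|U^J|\le C_1\sqrt{dL}$ and $\mathbb P(\mathcal E^c\mid x_J)\le e^{-(C_2+1)L}$. By Markov's inequality, it has probability at least $1-e^{-L}$.

On $\mathcal G^J\cap\mathcal E$ we have $s-M=y-W-R=O(\sqrt{dL})$. For $L\le cd$ with $c$ small, (5) then gives
$$\sqrt d\;\mathbb P(S=s\mid X)=e^{O(\varepsilon_L)}e^{-(y-W)^2/2\Sigma_0}.$$
Off $\mathcal E$, both $\sqrt d\,\mathbb P(S=s\mid X)$ and $e^{-(y-W)^2/2\Sigma_0}$ lie in $[0,C]$. On $\mathcal G^J$ we have $\mathbb P(\mathcal E^c\mid x_J)\le\Psi/2$. Averaging over $x_{J^c}$ therefore yields $\sqrt d\,\mathbb P(S=s\mid x_J)=e^{O(\varepsilon_L)}\Psi$. ∎

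## Appendix C. Proof of Theorem 1 and Corollary 1

Under $Q_i$, the variables $Z$ and $U$ are independent and keep their marginal laws. Assumption 4 gives $A\asymp d$. So for $|\lambda|\le c\sqrt d$, (4) implies
$$\log P_ie^{\lambda\alpha}=\tfrac12(1-\rho_i)\lambda^2+O\Big(1+\frac{|\lambda|^3}{\sqrt d}\Big),\qquad\log Q_ie^{\lambda\alpha}=\tfrac12\lambda^2+O\Big(1+\frac{|\lambda|^3}{\sqrt d}\Big).$$
Apply the Gärtner–Ellis theorem to $\alpha/r$ with speed $r^2$, along subsequences on which $\rho_i$ converges. Uniformly as $r\to\infty$ with $r^2=o(d)$,
$$P_i(\pm\alpha>r)=e^{-\frac{r^2}{2(1-\rho_i)}+o(r^2)},\qquad Q_i(\pm\alpha>r)=e^{-\frac{r^2}2+o(r^2)}.\tag{6}$$
Consequently, for $1\ll\lambda\ll d$,
$$P_i(\zeta>\lambda)=e^{-\lambda/\rho_i+o(\lambda)},\qquad Q_i(\zeta>\lambda)=e^{-\lambda(1-\rho_i)/\rho_i+o(\lambda)}.\tag{7}$$

Given $\mathbf x_i$, the treatment $t_i$ is independent of $S_i$. Hence $w_i$ is within a factor $1/\eta$ of $p_i(z)/p_i(z\mid\mathbf x)$. Let
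$$\mathcal W_i=\{\mathbf x\in\mathcal G_i^{\mathcal N_i^+},\ d_iz\in\mathcal S_i\}.$$
Its complement has probability at most $2e^{-L}$ under both $P_i$ and $Q_i$. Define $\tilde\alpha$ like $\alpha$, but with a plus sign. Lemma 2 with $J=\emptyset$ and $J=\mathcal N_i^+$ gives, on $\mathcal W_i$,
$$\log w_i=\frac{(Z-U)^2}{2B}-\frac{Z^2}{2(A+B)}+O(\varepsilon_L)=\zeta-\frac{\rho_i\tilde\alpha^2}{2(1+\rho_i)}+O(\varepsilon_L)\le\zeta+O(\varepsilon_L).\tag{8}$$

*Upper bounds.* Take $L=(\log T)/\rho_0$, so that $\varepsilon_L=o(\log T)$. Then (7) and (8) give the upper bound on $Q_i(w_i>T)$. The other follows from $P_i(w_i>T)\le Q_i(w_i>T)/T$.

*Lower bounds.* Fix $\varepsilon>0$ and let $E=\{\zeta>(1+\varepsilon)\log T\}$. By (7),
$$Q_i(E,\ w_i\le T)\le TP_i(E)=T^{-\varepsilon+o(1)}Q_i(E).$$
Hence $Q_i(w_i>T)\ge Q_i(E)/2$ eventually. Letting $\varepsilon\downarrow0$ gives the claim for $Q_i$. The claim for $P_i$ then follows from
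$$P_i(w_i>T)\ge T^{-1-\varepsilon}\big[Q_i(w_i>T)-Q_i(w_i>T^{1+\varepsilon})\big].$$

*The corollary.* We may assume that $\varepsilon$ is small. Theorem 1 gives $T_0$ and $c$ such that, for $T_0\le T\le e^{cd}$,
$$Q\Delta^2\le T\,P\Delta^2+Q(w>T)\le T\,P\Delta^2+T^{-(1-\rho_+)/\rho_++\varepsilon}.$$
Take $T=\min\{(P\Delta^2)^{-\rho_+},e^{cd}\}$. If this is below $T_0$, the claimed bound exceeds $2$ for large $C$ and holds trivially. ∎

## Appendix D. Proof of Theorem 2

We use Finner's inequality [15]. Suppose $F_i\ge0$ are functions of independent variables, and each variable enters at most $D$ of them. Then $\mathbb E\prod_iF_i^{1/D}\le\prod_i(\mathbb EF_i)^{1/D}$. For $V_i\in[0,1]$ with this structure, apply it to $e^{-V_i}$ and use $\mathbb Ee^{-V_i}\le e^{-\mathbb EV_i/2}$. Markov's inequality gives
$$\mathbb P\Big(\sum_i\mathbb EV_i>2\sum_iV_i+2Du\Big)\le e^{-u}.\tag{9}$$

Throughout, $n=N/d$ and $L=2\log N$.

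**Lemma 3.** There are $\chi=N^{o(1)}$ and an event $\Omega$ with $\mathbb P(\Omega^c)\le C/N$ such that, for every hypothesis $F$ and every $u\ge1$,
$$\mathbb P\big(\Omega,\ PF>\chi\,(P_NF+u/n)\big)\le2e^{-u}.$$

*Proof.* We discard weak two-hop influences. Let $\delta=1/\log N$ and $J_i=\mathcal N_i^+\cup\{k:a_{ik}\ge\delta\}$. Since $\sum_ia_{ik}=d_k$, each $k$ lies in at most $D=Cd\log N$ of the sets $J_i$.

We have $\sum_{k\notin J_i}a_{ik}^2\le\delta d_i$. So $|B_i^{J_i}-B_i^{[N]}|\le C\delta d$, and with probability at least $1-e^{-L}$,
$$|U_i^{[N]}-U_i^{J_i}|\le C\sqrt{\delta dL}.$$
Let $\Omega$ be the event that this bound, $\mathcal G_i^{J_i}$ and $\mathcal G_i^{[N]}$ hold for all $i$. On $\Omega$, Lemma 2 gives, for $s\in\mathcal S_i$,
$$\mathbb P(S_i=s\mid x_{J_i})\le\chi_0\,\mathbb P(S_i=s\mid X),\qquad\log\chi_0=C(\varepsilon_L+\sqrt\delta L)=o(\log N).$$
Under either conditioning, $t_i$ is independent of $S_i$ and has the same law. Thus
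$$V_i=\mathbb E\big[F_i(O_i)\mathbf 1\{S_i\in\mathcal S_i\}\mid x_{J_i}\big]$$
satisfies $V_i\le\chi_0\mathbb E[F_i(O_i)\mid X]$ on $\Omega$. Also $\mathbb EV_i\ge P_iF_i-N^{-2}$.

Apply (9) to the $V_i$ as functions of the features. Apply it again, conditionally on $X$, to the $F_i(O_i)$ as functions of the treatments. Outside an event of probability $2e^{-u}$, on $\Omega$ we obtain
$$N\,PF\le N^{-1}+2\chi_0(2N\,P_NF+2Du)+2Du.\qquad∎$$

**One subclass.** Fix a subclass $E$. Write $\Delta_h=h-m$, and let $\|\cdot\|_E^2$ be the sum of squares over the observed units in $E$. Given features and treatments, the Gaussian Chernoff bound yields
$$2\Big|\sum_{i:\,O_i\in E}\xi_i\Delta_{h,i}(O_i)\Big|\le\tfrac12\|\Delta_h\|_E^2+4(\operatorname{pen}(h)+L)$$
for all $h\in\mathcal H$, with probability at least $1-2e^{-L}$. Let $\hat h_E$ minimize (1). For $d\ge8$, comparing it with any $h$ gives
$$\|\Delta_{\hat h_E}\|_E^2+d\operatorname{pen}(\hat h_E)\le3\|\Delta_h\|_E^2+3d\operatorname{pen}(h)+16L .$$
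Apply Lemma 3 to every $\Delta_h^2\mathbf 1_E$ with $u=\operatorname{pen}(h)+L$, and take a union bound. Combining the two bounds and taking expectations, for each fixed $h$,
$$\mathbb E\,P[\Delta_{\hat h}^2\mathbf 1_E]\le N^{o(1)}\big(\|\Delta_h\|_\infty^2P(E)+\operatorname{pen}(h)/n\big).$$
Suppose $P(E)\le N^{o(1)}\bar p$ with $1/n\le\bar p\le1$. Choose $h$ within distance $(n\bar p)^{-1/(2+\kappa)}$ of $m$ from the coarsest net that guarantees this. Then
$$\mathbb E\,P[\Delta_{\hat h}^2\mathbf 1_E]\le N^{o(1)}\,\bar p\,(n\bar p)^{-\beta}.\tag{10}$$

**Summing over subclasses.** Let $\gamma=\min\{\beta,1-\rho_+\}$ and $\bar p_k=e^{-k/\rho_+}$. For $k\le\rho_+\log n$ we have $\bar p_k\ge1/n$, and (7) gives $P(E_k)\le N^{o(1)}\bar p_k$.

By (8), outside a single set of $Q$-probability $O(1/N)$, the weights on $E_k$ are at most $N^{o(1)}e^k=N^{o(1)}\bar p_k^{-\rho_+}$. By (10), the subclass $E_k$ then contributes to $\mathbb E\,Q\Delta_{\hat h}^2$ at most
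$$N^{o(1)}\bar p_k^{\,1-\rho_+}(n\bar p_k)^{-\beta}\le N^{o(1)}\bar p_k^{\,\gamma}(n\bar p_k)^{-\gamma}=N^{o(1)}n^{-\gamma}.$$
There are $O(\log N)$ such subclasses. By (7), the remaining region has $Q$-probability at most $N^{o(1)}n^{-(1-\rho_+)}$. Since $\epsilon_{PEHE}\le2Q\Delta^2$, the theorem follows. ∎

## Appendix E. Proof of Theorem 3

The PEHE is a squared $L^2$ distance between effect functions, which we write as $\|h-m\|_*^2$.

**Two points.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix $\varepsilon>0$. We compare $m=0$ with
$$m_i^*=t\,\varphi(\alpha_i-r),\qquad r^2=2(1-\rho_-)(1+\varepsilon)\log N .$$
By (6) and a union bound, with probability $1-o(1)$ no observed unit has $\alpha_i>r$. The two data laws are therefore at total variation distance $o(1)$. Restricting Definition 1 to $t=1$ and $t'=0$ gives
$$\|m^*\|_*^2\ge\eta^2\,Q(\alpha>r+1)=N^{-(1-\rho_-)(1+\varepsilon)+o(1)}.$$
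Since $\|\hat h\|_*^2+\|\hat h-m^*\|_*^2\ge\|m^*\|_*^2/2$, the larger of the two risks is at least $(\frac14-o(1))\|m^*\|_*^2$. Now let $\varepsilon\downarrow0$ slowly.

**Cliques.** Within a clique, $A_i$ and $B_i$ are constant, while $Z_i$ and $U_i$ vary by $O(1)$. So the $\alpha_i$ vary by $O(d^{-1/2})$, and the union bound needs only one unit per clique. Repeat the argument with $r^2=2(1-\rho_-)(\log(N/d)+\varepsilon\log N)$.

**Many points.** This step holds at every degree. Let $E$ be an event determined by the neighbors' features and the exposure, and independent of the unit's own feature under each $P_i$. Put
$$u_0=\min\{1,(NP(E))^{-1/(2+\kappa)}\},\qquad q=\lfloor u_0^{-\kappa}\rfloor .$$
Split the feature space into cells $\mathcal C_1,\dots,\mathcal C_q$ of equal probability, and set
$$m_i^\omega=u_0\,t\,\mathbf 1_E\sum_{j\le q}\omega_j\mathbf 1\{x_i\in\mathcal C_j\},\qquad\omega\in\{0,1\}^q .$$
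This class has complexity $(\kappa,1)$: one point is a $u$-net for $u\ge u_0$, and $q\log2\le u^{-\kappa}$ otherwise.

Two data laws that differ in one coordinate of $\omega$ have KL divergence at most $NP(E)u_0^2/(2q)\le1$. The loss is additive over cells, and flipping one coordinate gives squared distance at least $\eta^2u_0^2Q(E)/q$. Assouad's lemma with Pinsker's inequality [16] yields
$$\mathfrak R_N\ge c\,Q(E)\min\{1,(NP(E))^{-\beta}\}.\tag{11}$$
Taking $E$ to be the whole space gives $\mathfrak R_N\ge cN^{-\beta}$. Together with the two-point bound and Theorem 2, this proves the boxed formula. ∎

## Appendix F. Proof of Theorem 4

Let $T=N^\rho$ and
$$\hat\tau=\frac1N\sum_i(2t_i-1)\,y_i\,\frac{p_i(z_i)}{\psi_i(t_i,z_i;\mathbf x_i)}\,\mathbf 1\{w_i\le T\}.$$
Without the indicator this estimator is unbiased. Since $p_i(z)/\psi_i\le w_i/\eta$, its bias is at most $Q(w>T)/\eta=N^{-(1-\rho)+o(1)}$.

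By Theorem 1, each summand has second moment at most
$$C\int_0^TQ_i(w_i>u)\,du\le N^{o(1)}\max\{1,N^{2\rho-1}\}.$$
Summands at graph distance greater than four are independent. Each is therefore correlated with at most $Cd^4=N^{o(1)}$ others, which gives the upper bound.

The two points of Appendix E are indistinguishable, and their values of $\bar\tau$ differ by at least $Q(\alpha>r+1)$. This gives the lower bound $N^{-2(1-\rho)-o(1)}$. The pair $m=0$ and $m=t/\sqrt N$ has KL divergence at most $1/2$, and gives the lower bound $c/N$. ∎

## Appendix G. Proof of Theorem 5

Generate the treatments from independent uniform variables. Each feature or uniform variable enters $O(d^2)=N^{o(1)}$ of the $O_i$. In both parts, (9) therefore gives Lemma 3 directly, and (10) holds for any fixed subclass.

(a) Here $w_i\le\eta^{-Kd-1}=N^{o(1)}$. Use (10) with a single subclass, and (11) with $E$ the whole space.

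(b) Use as subclasses the events $E_{\nu,z}$ that the neighbors' values of $e_0$ have empirical law $\nu$ and that the exposure is $z$. There are $d^{O(1)}=N^{o(1)}$ of them.

Given $\mathbf x_i$, the law of $z_i$ depends only on $\nu$. So on each subclass $E$ the weight is at most $Q(E)/(\eta P(E))$. Use (10) when $nP(E)\ge1$, and the trivial bound $Q(E)$ otherwise. Each $E$ is independent of the unit's own feature, so (11) also applies. Together these give
$$\mathfrak R_N=N^{o(1)}\max_{\nu,z}\,Q(E_{\nu,z})\min\{1,(NP(E_{\nu,z}))^{-\beta}\}.$$

The pairs $(e_0(x_j),t_j)$ are i.i.d. with law $\Pi_0$. By Stirling's formula, an attainable joint empirical law $\Pi$ has probability $\exp(-d\,KL(\Pi\|\Pi_0)+O(\log d))$, and the same estimate holds for each marginal. Any coupling of two attainable marginals can be rounded to an attainable joint law with the same marginals, moving each entry by at most $1/d$. Hence, uniformly,
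$$Q(E_{\nu,z})=e^{-dI_Q(\nu,z)+o(d)},\qquad P(E_{\nu,z})=e^{-dI_P(\nu,z)+o(d)}.$$
The functions $I_P$ and $I_Q$ are continuous, and the attainable pairs $(\nu,z)$ become dense. Substituting $d=(b+o(1))\log N$ gives the exponent $\gamma(b)$. ∎
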